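\documentclass[fleqn]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\inv}{^{-1}}

\title{A Short Analysis of the $\varepsilon$-Closure Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
This report concerns the \textit{$\varepsilon$-closure algorithm} of
Wu~\cite{wu}, which builds a deterministic finite automaton (DFA) from an oracle
that attaches a label and a confidence to every string. Suppose that the
confidence of $x\in\Sigma^*$ is $(\lambda|\Sigma|)^{-|x|}$, and that some DFA
with $n$ states disagrees with the oracle on strings of total confidence at most
$\eta$. Wu's main result says that the algorithm then returns a DFA with at most
$n$ states and error at most $(\lambda|\Sigma|)^{O(|\Sigma|n^2)}\eta$. We give a
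simpler proof, in which the error bound comes from a single inequality at the
worst state of the output. The proof also lowers the exponent from
$O(|\Sigma|n^2)$ to $n+O(1)$.

\subsection{Motivation}
The original proof compares the output with the unknown optimal DFA. It passes
from one to the other through as many as $|\Sigma|n$ intermediate automata,
redirecting one transition at a time. One lemma bounds the cost of a
redirection, another bounds its effect on the distances between states, and the
two are combined in a recurrence. The accepting states need a further step.

All of this can be avoided by comparing the output directly with the oracle.
Each transition of the output has passed a test against the oracle, so following
it adds a bounded error. Each symbol read discounts later errors by $1/\lambda$.
Therefore the errors cannot accumulate beyond a geometric series, and the
optimal DFA is needed only to count states.

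\subsection{Notation}
The alphabet $\Sigma$ is finite and nonempty, and $\epsilon$ is the empty
string. For a DFA $A=(S,\Sigma,\delta,s_0,F)$, we write $|A|$ for the number of
states and $A_s$ for the language accepted starting from the state $s$. The
letter $A$ also stands for the language $A_{s_0}$. The Brzozowski derivative of
a language $K$ by a string $x$ is
\begin{equation*}
  x\inv K\defeq\{y\in\Sigma^*\mid xy\in K\}.
\end{equation*}
For $\sigma\in\Sigma$, these definitions give
$\sigma\inv(x\inv K)=(x\sigma)\inv K$ and $\sigma\inv A_s=A_{\delta(s,\sigma)}$.

\subsection{Problem Statement}
We are given a number $\eta>0$ and an oracle $Q:\Sigma^*\longrightarrow[-1,1]$
with
\begin{equation*}
  |Q(x)|=b^{-|x|},\qquad b\defeq\lambda|\Sigma|.
\end{equation*}
The strings of length $k$ have total confidence $\lambda^{-k}$. Thus the
standing assumption of~\cite{wu} that the confidences are summable means
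exactly that $\lambda>1$, which we assume throughout. The oracle determines a
language, a finite measure, and a bounded metric on languages:
\begin{equation*}
  L\defeq\{x\mid Q(x)\geq 0\},\qquad
  \pi(X)\defeq\sum_{x\in X}b^{-|x|},\qquad
  d(K,M)\defeq\pi(K\Delta M).
\end{equation*}
Let $A^*$ be a DFA with the fewest states subject to $d(A^*,L)\leq\eta$, and put
$n\defeq|A^*|$. Such a DFA exists, since a sufficiently large finite subset of
$L$ is within $\eta$ of $L$. The task is to find, without knowing $A^*$, a DFA
whose size is comparable to $n$ and whose distance from $L$ is comparable to
$\eta$. As in the proof in~\cite{wu}, we treat the distances used by the
algorithm as exact.

\subsection{Related Work}
The problem, the algorithm, and the theorem are due to
Wu~\cite[Proposition~1]{wu}, whose proof is the only earlier one that we know.
Our bound on the number of states is Wu's argument, reduced to the case that is
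needed and proved in full. The part that we replace is the bound on the error.

The idea behind the replacement is standard in discounted dynamic programming,
where contraction turns a one-step error into a global one; see
Denardo~\cite{denardo} and Whitt~\cite{whitt}. The closest result we know is that
of Ferns, Panangaden, and Precup~\cite[Theorem~5.2]{ferns}, who bound the change
in value caused by merging nearby states of a Markov decision process. We apply
the same idea to derivatives of a language, without relying on any of these
results.

Using strings as states, and labeling each by a membership query, goes back to
Angluin's $L^*$ algorithm~\cite{angluin}. Weiss, Goldberg, and
Yahav~\cite{weiss} allow a tolerance in its closedness test in order to learn
probabilistic automata. Ye et al.~\cite{ye} study, mainly by experiment, how
$L^*$ behaves on a perturbed DFA; their distance is a normalized form of $d$.

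\section{$\varepsilon$-Closure Algorithm}
\label{sec:eps}
The algorithm grows a set $S$ of strings, where $u\in S$ is meant to be a state
accepting approximately $u\inv L$. A string becomes a new state when its
derivative is far from those of all the present states:

\begin{itemize}
\item Start with $S\defeq\{\epsilon\}$, and explore the members of $S$ in the
  order in which they were added.
\item To explore $u$, test the string $x=u\sigma$ for each $\sigma\in\Sigma$ in
  turn. That is, find a $v\in S$ minimizing $d(x\inv L,v\inv L)$, and compare
  this distance with
  \begin{equation*}
    \varepsilon\defeq 2b^{|x|}\eta.
  \end{equation*}
  If the distance is less than $\varepsilon$, set $\delta(u,\sigma)\defeq v$. If
  not, add $x$ to $S$ and set $\delta(u,\sigma)\defeq x$.
\item When nothing is left to explore, return
  $\hat A\defeq(S,\Sigma,\delta,\epsilon,S\cap L)$.
\end{itemize}

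No rule for the accepting states is specified in~\cite{wu}. We use $S\cap L$,
which takes one query per state; an error bound for this choice also holds for
the best choice.

\begin{prop}
  \label{prop:main}
  The $\varepsilon$-closure algorithm halts, and its output satisfies
  $|\hat A|\leq|A^*|$ and
  \begin{equation*}
    d(\hat A,L)\leq\frac{2}{\lambda-1}\,(\lambda|\Sigma|)^{|A^*|}\,\eta.
  \end{equation*}
\end{prop}
\begin{proof}
  See Appendix~\ref{app:main}.
\end{proof}

This contains Wu's bound. Indeed, choose $c\geq0$, depending only on $\lambda$,
with $2/(\lambda-1)\leq\lambda^c$. Then the error is at most
$b^{n+c}\eta\leq b^{(1+c)|\Sigma|n^2}\eta$.

Three details of the statement in~\cite{wu} need interpretation, and in each
case a small example forces the reading used here.
\begin{itemize}
\item The threshold includes the factor $\eta$, which appears in Wu's proof but
  is omitted from the printed statement. Without it, take $\lambda=3$ and
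  $L=\{\epsilon\}$, so that $n\leq2$. No distance exceeds $3/2$, so the output
  has one state, and its error is at least $1/2$ however small $\eta$ is.
\item The exponent in the threshold is the length of the tested string, not of a
  string already in $S$. Otherwise, take $L=\{a\}$ with $a\in\Sigma$, and
  $\eta=1/b$. Then $n=1$, but $d(a\inv L,L)=1+1/b>2\eta$, so a second state would
  be added.
\item The constant in the $O(\cdot)$ depends on $\lambda$. Take
  $\Sigma=\{0,1\}$, $L=\Sigma^*1$, and $\eta=1$, so that $n\leq2$. The only
  derivatives are $L$ and $L\cup\{\epsilon\}$, at distance $1$, so the output has
  one state. With either label its error is at least $1/(2\lambda-2)$, which is
  unbounded as $\lambda\to1$.
\end{itemize}

\section{Tightness of the Bound}
Wu remarks, without proof, that a finer analysis would still leave an
exponential factor. The inequality behind Proposition~\ref{prop:main}, together
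with one example, confirms this and determines the worst case up to a factor of
$3|\Sigma|$. This supplement plays no part in the proof of
Proposition~\ref{prop:main}.

\begin{prop}
  \label{prop:tight}
  Suppose $|\Sigma|\geq2$. Then the output always satisfies
  \begin{equation*}
    d(\hat A,L)\leq\frac{4\lambda}{\lambda-1}\,|\Sigma|^{n}\eta.
  \end{equation*}
  Conversely, for each $n\geq2$ there are $L$ and $\eta$ with $|A^*|=n$ and
  \begin{equation*}
    d(\hat A,L)=\frac{4\lambda}{3(\lambda-1)}\,|\Sigma|^{n-1}\eta,
  \end{equation*}
  and for these no choice of accepting states brings the error below
  $|\Sigma|^{n-1}\eta$.
\end{prop}
\begin{proof}
  See Appendix~\ref{app:tight}.
\end{proof}

\section{Conclusion}
The guarantee for the $\varepsilon$-closure algorithm rests on two facts: strings
that reach the same state of $A^*$ are never both kept, and errors shrink by a
factor of $\lambda$ with each symbol. For a fixed $\lambda$ and a fixed alphabet
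with at least two symbols, the worst-case error is $\Theta(|\Sigma|^n\eta)$. A
constant-factor guarantee of the kind sought in~\cite{wu} would therefore
require a different algorithm.

\appendix
\section{Proof of Proposition~\ref{prop:main}}
\label{app:main}
We begin by recording how the metric behaves under derivatives.

\begin{lemma}
  For any languages $K,M$ and any string $x$,
  \begin{equation}
    \label{eq:shift}
    d(x\inv K,x\inv M)=b^{|x|}\,\pi\bigl((K\Delta M)\cap x\Sigma^*\bigr).
  \end{equation}
  If $K$ and $M$ agree on the empty string, then
  \begin{equation}
    \label{eq:step}
    d(K,M)=\frac1b\sum_{\sigma\in\Sigma}d(\sigma\inv K,\sigma\inv M).
  \end{equation}
\end{lemma}
\begin{proof}
  Deleting the prefix $x$ from a string multiplies its weight by $b^{|x|}$, which
  gives~\eqref{eq:shift}. Summing~\eqref{eq:shift} over the strings $x$ of length
  one gives~\eqref{eq:step}.
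\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
  \textit{Size.} Suppose that a tested string $x$ reaches the same state of $A^*$
  as some $v$ already in $S$, so that $x\inv A^*=v\inv A^*$. Strings are tested
  at most once and in order of length, so $v\neq x$ and $|v|\leq|x|$. Let
  $D\defeq L\Delta A^*$, so that $\pi(D)\leq\eta$. The triangle inequality
  through $x\inv A^*=v\inv A^*$, together with~\eqref{eq:shift}, gives
  \begin{equation*}
    d(x\inv L,v\inv L)
    \leq b^{|x|}\pi(D\cap x\Sigma^*)+b^{|v|}\pi(D\cap v\Sigma^*)
    <2b^{|x|}\eta.
  \end{equation*}
  The last inequality is strict because either $|v|<|x|$, or else $x\Sigma^*$ and
  $v\Sigma^*$ are disjoint. Hence $x$ is not added. The members of $S$ thus reach
  distinct states of $A^*$, so the algorithm halts with $|S|\leq n$. Since $S$ is
  closed under prefixes, $|u|+1\leq n$ for all $u\in S$.

  \medskip
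  \textit{Error.} For $u\in S$ let $e(u)\defeq d(u\inv L,\hat A_u)$, and let
  $E\defeq\max_{u\in S}e(u)$, which is finite. The languages $u\inv L$ and
  $\hat A_u$ agree on the empty string, since $u$ is accepting exactly when
  $u\in L$. By construction, $(u\sigma)\inv L$ is within $2b^{|u|+1}\eta$ of
  $\delta(u,\sigma)\inv L$. So by~\eqref{eq:step} and the triangle inequality,
  \begin{equation}
    \label{eq:key}
    e(u)=\frac1b\sum_{\sigma\in\Sigma}
      d\bigl((u\sigma)\inv L,\hat A_{\delta(u,\sigma)}\bigr)
    \leq\frac1b\sum_{\sigma\in\Sigma}
      \Bigl(2b^{|u|+1}\eta+e\bigl(\delta(u,\sigma)\bigr)\Bigr).
  \end{equation}
  At a state with $e(u)=E$, this gives $E\leq(2b^n\eta+E)/\lambda$. Therefore
  \begin{equation*}
    d(\hat A,L)=e(\epsilon)\leq E\leq\frac{2b^n\eta}{\lambda-1}.\qedhere
  \end{equation*}
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}
\label{app:tight}
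\begin{proof}
  \textit{Upper bound.} Let $E_k$ be the largest $e(u)$ among the $u\in S$ with
  $|u|\leq k$. Strings are tested in order of length, so
  $|\delta(u,\sigma)|\leq|u|+1$. Hence~\eqref{eq:key} gives
  $E_{k-1}\leq(2b^{\min(k,n)}\eta+E_k)/\lambda$ for all $k\geq1$. The $E_k$ are
  bounded, so iterating yields
  \begin{equation*}
    d(\hat A,L)=E_0
    \leq2\eta\sum_{k\geq1}\frac{b^{\min(k,n)}}{\lambda^k}
    =2\eta\Biggl(\sum_{k=1}^n|\Sigma|^k+\frac{|\Sigma|^n}{\lambda-1}\Biggr)
    \leq\frac{4\lambda}{\lambda-1}|\Sigma|^n\eta.
  \end{equation*}

  \textit{Lower bound.} Put $k\defeq n-1$, let $L$ be the set of strings of
  length less than $k$, and let $\eta\defeq\frac34b^{-k}$. A DFA with $k+1$
  states accepts $L$. Any DFA within $\eta$ of $L$ agrees with $L$ on all strings
  of length at most $k$, since each of them weighs more than $\eta$. For
  $a\in\Sigma$ and $0\leq j<i\leq k$, the suffix $a^{k-i}$ then separates the
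  states reached by $a^j$ and $a^i$. Thus $|A^*|=k+1=n$.

  The derivative of $L$ by any string of length $i\leq k$ is
  $L_i\defeq\{y\mid |y|<k-i\}$. For $j<i$ we have $d(L_i,L_j)\geq\lambda^{i-k}$,
  with equality exactly when $j=i-1$. The threshold at length $i$ is
  $\frac32b^{i-k}$. For $1\leq i<k$ this is less than $\lambda^{i-k}$, because
  $|\Sigma|\geq2$. So the first tested string of length $i$ is added, and the
  other tested strings of that length are sent to it. For $i=k$ the threshold is
  $3/2$, and the nearest state is the one of length $k-1$, at distance $1$.
  Hence $\hat A$ is a chain of $k$ states, the last of which loops to itself on
  every symbol.

  All of these states are accepting, so the error is
  $\sum_{t\geq k}\lambda^{-t}=\frac{\lambda}{\lambda-1}\lambda^{-k}$. Every
  labeling in which the last state accepts has at least this error. Every
  labeling in which it rejects misclassifies all strings of length $k-1$, at a
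  cost of $\lambda^{1-k}$. Both claims now follow from
  $\lambda^{-k}=\frac43|\Sigma|^{n-1}\eta$.
\end{proof}

\end{document}
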